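# Beyond Counts: Identifiability of Discrete CCA from Clipped Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete canonical correlation analysis is a semi-parametric model for two views of count data, and its loading matrices are known to be identifiable. We ask whether they remain so when the counts are clipped, for example to presence or absence. For random loadings and a large vocabulary, we show that they do if and only if some count is left unclipped, or no count is reduced to a single bit, or all sources take finitely many values. We also determine the size of the failure. With $M$ binary variables and, for example, gamma sources, the set of indistinguishable loadings has radius $\exp(-2^{(1+o(1))M})$, for any fixed number of sources. The proof gives a stability inequality, from which we obtain an estimator that reaches $\ell_1$-error $O(\sqrt{M/N})$ from $N$ binary samples, down to this floor.

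## 1. Introduction

Canonical correlation analysis (CCA; Hotelling, 1936) extracts the variation shared by two views of the same data, such as a text and its translation. Starting from its probabilistic form (Bach & Jordan, 2005), Podosinnikova, Bach and Lacoste-Julien (2016) introduced *discrete CCA*, in which both views are Poisson counts driven by common independent sources. The laws of the sources and of the noise in each view are unspecified. They proved that the loadings are identifiable, and estimated them from generalized covariance matrices, that is, from Hessians of the cumulant generating function (Yeredor, 2000).

Counts are often not recorded in full. Documents are stored as sets of words, species are reported as present or absent, and large values are top-coded. The data then have only finitely many cell probabilities, while the nuisance parameters remain infinite-dimensional. How much of the counts does discrete CCA need?

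We give an *exact criterion* for identifiability and the *sharp size* of the ambiguity when the criterion fails (Section 2.2). We explain the criterion by describing *which cumulants survive clipping* (Section 3), and we derive an *estimation guarantee* for binary data (Section 4).

**Identifiability.** The criterion is sensitive to a single word. If one word is binary and all others are clipped at a million, a model with gamma sources is not identifiable. If one word is counted in full and all others are binary, it is.

**Stability.** When identifiability fails, the number of digits of the loadings that are still determined is $2^{(1+o(1))M}$. This is essentially the number of cells of the binary contingency table. Neither the number of sources nor the unknown noises change the exponent.

**Subset sums.** Binary data probe the Laplace transform of each source at the subset sums of its loadings. Our main tool shows that the subset sums of two random columns behave like independent variables at every scale down to $2^{-(1-\beta)M}$. At this scale most cells of the corresponding planar grid are empty, so a covering argument would not suffice.

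## 2. Multi-view models with clipped counts

### 2.1. Clipped discrete CCA

**Discrete CCA.** The two views have vocabularies $V_1$ and $V_2$, of sizes $M_1$ and $M_2$, with $M=M_1+M_2$. Stack the observations as $x=[x_1;x_2]$, the noises as $\varepsilon=[\varepsilon_1;\varepsilon_2]$, and the loadings as $D=[D_1;D_2]$, with columns $d_1,\dots,d_K$. The model is

$$x\mid\alpha,\varepsilon\sim\mathrm{Poisson}(D\alpha+\varepsilon),\tag{1}$$

with conditionally independent coordinates. All quantities are non-negative, and $\alpha_1,\dots,\alpha_K,\varepsilon_1,\varepsilon_2$ are mutually independent. The coordinates of each noise vector may be arbitrarily dependent.

**Clipping.** Each word $m$ has a level $L_m\in\{1,2,\dots,\infty\}$, and we observe $\min(x_m,L_m)$. A word is *binary* if $L_m=1$. With binary words, Bernoulli sources and constant noise, the model is a noisy-OR network.

**Competitors.** A *competitor* is any model of the form (1) with $K$ sources. Its parameters carry tildes and are otherwise unrestricted. After scaling all columns to unit $\ell_1$-norm, we use the error of Podosinnikova et al. (2016),

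$$\mathrm{err}(\tilde D,D)=\min_{\pi}\frac1{2K}\sum_k\|\tilde d_{\pi(k)}-d_k\|_1\in[0,1],$$

where $\pi$ ranges over permutations. The *radius* of a model is the supremum of this error over competitors with the same law of the clipped data. The loadings are *identifiable* if the radius is zero.

**Related work.** Loss of point identification with binary outcomes is familiar in panel data (Honoré & Tamer, 2006; Chamberlain, 2010; Dhaene & Weidner, 2023). Hyttinen et al. (2022) find unidentifiable cases of binary ICA. Lopez et al. (2024) prove unidentifiability for nonlinear models with Bernoulli outputs.

The closest result is that of Cui & Xu (2026). For a binary response model with a flexible latent law, they prove asymptotic identifiability with an error that decays superpolynomially in the number of items. Their model differs from (1), which has an unrestricted noise vector in each view.

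For finite latent class models, Allman et al. (2009) prove generic identifiability among models with a given number of classes. Our competitors may have arbitrary source laws. Arora et al. (2017) learn noisy-OR networks with random weights, up to an inverse-polynomial error that does not decrease with the sample size. Their algorithm runs in polynomial time and allows a growing number of sources, neither of which we claim.

### 2.2. Identifiability

We let $M\to\infty$ under the following assumptions.

- **(A1)** The number $K$ and the source laws are fixed, no source is deterministic, and $M_1/M\to\rho\in(0,1)$.
- **(A2)** $D_{mk}=g_{mk}/\sum_{m'}g_{m'k}$, where the $g_{mk}>0$ are i.i.d. from a fixed law with finite variance and a density in $L^p$ for some $p>1$.
- **(A3)** $\mathbb P(x=0)\ge q$ for a fixed $q>0$.

Assumption (A2) covers symmetric Dirichlet columns of any concentration. Assumption (A3) holds when the expected document length is bounded. The noise laws may otherwise depend arbitrarily on $M$ and $D$. "With high probability" refers to the draw of $D$, and means with probability tending to one.

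**Theorem 1.** *Assume (A1)–(A3). With high probability, simultaneously for all noises and levels, the loadings are identifiable if and only if at least one of the following holds:*

- *(a) some word has $L_m=\infty$;*
- *(b) every word has $L_m\ge2$;*
- *(c) every source has finite support.*

For $s\in\{0,1\}^M$, let $Q(s)$ be the probability that all words with $s_m=1$ are absent. We compare two models through

$$\eta=\max_{s\in\{0,1\}^M}|Q(s)-\tilde Q(s)|.$$

For any levels, $\eta$ is at most the total variation distance between the laws of the clipped data.

**Theorem 2.** *Assume (A1)–(A3) and fix $\beta>0$. There is a constant $C$ such that, with high probability, for all noises and all competitors,*

$$\mathrm{err}(\tilde D,D)\le C\eta+\exp\big(-2^{(1-\beta)M}\big).\tag{2}$$

*If every source has finite support, the last term can be omitted.*

The exponent in (2) cannot be improved.

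**Theorem 3.** *Assume (A1)–(A3). Suppose that some word is binary, that $\max_mL_m=2^{o(M)}$, and that some source has a density bounded away from zero on an interval. Then*

$$\frac1M\log_2\log\frac1{\mathrm{radius}}\longrightarrow1\quad\text{in probability.}$$

Theorem 2 is proved in Appendices C and D, and Theorem 3 in Appendix B.4. Theorem 1 is deduced at the end of the next section.

## 3. The cumulants of clipped data

### 3.1. From counts to clipped counts

Extend $Q$ to $[0,1]^M$ by $Q(s)=\mathbb E\prod_m(1-s_m)^{x_m}$, with $0^0=1$. By (1),

$$\log Q(s)=\sum_kF_k(d_k^\top s)+A_1(s_1)+A_2(s_2),\tag{3}$$

where $s=[s_1;s_2]$, $F_k(u)=\log\mathbb Ee^{-u\alpha_k}$ and $A_j(s_j)=\log\mathbb Ee^{-s_j^\top\varepsilon_j}$. With $s=1-e^t$, this is the cumulant generating function at the processing point $t$. Up to known diagonal factors, the generalized covariance matrix is

$$\nabla_{s_1}\nabla_{s_2}\log Q(s)=D_1\,\mathrm{diag}\big[F_k''(d_k^\top s)\big]D_2^\top.\tag{4}$$

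For finite $L_m$, the functions of $\min(x_m,L_m)$ are spanned by the constant and the indicators of $x_m=j$ for $j<L_m$. Such an indicator is a multiple of the $j$-th derivative of $(1-s_m)^{x_m}$ at $s_m=1$. Hence, when all levels are finite, the law of the clipped data is equivalent to the list

$$\partial^jQ(s),\qquad s\in\{0,1\}^M,\quad 0\le j_m\le s_m(L_m-1).\tag{5}$$

A binary word therefore allows no derivative. An unclipped word allows its coordinate $s_m$ to range over all of $[0,1]$.

### 3.2. Three regimes

The next statements hold for fixed $M$ and $D$, non-deterministic sources, and arbitrary noises. They are proved in Appendix B.

**Proposition 4 (one full count).** *Let $L_{m_0}=\infty$, and let the view not containing $m_0$ have at least $2K$ words. Suppose that $D$ is positive and that, for each $m\ne m_0$, the $K$ ratios $D_{mk}/D_{m_0k}$ are distinct. Then the loadings are identifiable.*

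**Proposition 5 (no binary word).** *Let all $L_m\ge2$ and $M_1,M_2>2K$. Suppose that $D$ is positive, with unit column sums and non-zero $K\times K$ minors. Suppose also that some word $m_0$ satisfies $F_k'''(1-D_{m_0k})\ne0$ for all $k$. Then the loadings are identifiable.*

**Proposition 6 (a binary word and no full count).** *Let all levels be finite and let $m$ be binary. Suppose that $\alpha_k$ has infinite support and that the subset sums of $d_k$ are distinct. Then every sufficiently small change of $D_{mk}$ can be compensated by a change of the law of $\alpha_k$ that leaves the law of the clipped data unchanged.*

Under (A2), the conditions on $D$ in these propositions hold almost surely, since $F_k'''$ has isolated zeros (Lemma 8). Together with the last sentence of Theorem 2, they prove Theorem 1.

## 4. Estimation by moment matching

Given $N$ independent document pairs, let $\widehat Q(s)$ be the fraction in which all words with $s_m=1$ are absent. Let $\widehat D$ be the loadings of a model that minimizes $\max_{s\in\{0,1\}^M}|\tilde Q(s)-\widehat Q(s)|$ to within $N^{-1/2}$.

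**Corollary 7.** *For $D$ in the event of Theorem 2, with probability at least $1-2e^{-M}$ over the sample,*

$$\mathrm{err}(\widehat D,D)\le3C\sqrt{M/N}+\exp\big(-2^{(1-\beta)M}\big).$$

*Proof.* By Hoeffding's inequality and a union bound, $\max_s|\widehat Q-Q|\le\sqrt{M/N}$ with the stated probability. Then $\eta\le3\sqrt{M/N}$. ∎

This is the usual parametric order for a distribution on $M$ words, and it holds for all sample sizes up to $\exp(2^{(1-\beta)M})$.

## Conclusion

We have determined when discrete CCA is identifiable from clipped counts, and how large the ambiguity is otherwise. The theorems concern a fixed number of sources, random loadings and assumption (A3), and their constants are not explicit. Documents whose length grows with the vocabulary, and efficient computation of the estimator, are left open.

## Appendix

- Appendix A fixes notation and records two elementary lemmas.
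- Appendix B proves Propositions 4–6 and Theorem 3.
- Appendix C proves a *sampling inequality* for random subset sums.
- Appendix D uses it to prove Theorem 2.

### A. Notation and preliminaries

We write $\Delta_af(u)=f(u+a)-f(u)$ for scalar or vector arguments, $d(S)=\sum_{m\in S}d_m$, and $\mathbf e_k$ for the basis vectors of $\mathbb R^K$. The constants $c,C>0$ do not depend on $M$. Auxiliary symbols are local to each proof.

**Lemma 8.** *Let $F(u)=\log\mathbb Ee^{-u\alpha}$ with $\alpha\ge0$.*

*(i) $F$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$, convex and non-increasing, so $F'$ has a finite limit at infinity. If $\alpha$ is not deterministic, then $F''>0$, and neither $F$ nor $\Delta_a\Delta_bF$ with $a,b>0$ is a polynomial on an interval.*

*(ii) For $0<a<1$, the functions with $F(1)\ge\log(q/2)$ are holomorphic on a common convex complex neighborhood of $[a,1]$. There, they and their derivatives of any fixed order are uniformly bounded.*

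*Proof.* (i) $F''$ is the variance of a tilted law. In the non-deterministic case, $\Delta_a\Delta_bF$ is analytic, positive and tends to zero, so it is not a polynomial. Hence neither is $F$.

(ii) The transform $\Lambda=e^F$ satisfies $\Lambda\ge q/2$ on $[0,1]$ and $|\Lambda'(z)|\le1/\operatorname{Re}z$. This gives a common neighborhood on which $\operatorname{Re}\Lambda\ge q/4$. Shrink it and apply Cauchy's estimates. ∎

The next lemma is the standard linear-algebraic rounding step (cf. Beck & Fiala, 1981).

**Lemma 9.** *Let $W$ have rows indexed by $Z$ and $2K$ columns, and let $s\in[0,1]^Z$. There is a binary $s^\circ$ with $W^\top(s-s^\circ)=W^\top v$, where $\|v\|_\infty\le1$ and $v$ is supported on at most $2K$ non-integer coordinates of $s$.*

*Proof.* Consider the points of the cube that keep the integer coordinates of $s$ and have the same image under $W^\top$. A vertex of this polytope has at most $2K$ non-integer coordinates. Round them. ∎

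We always apply this lemma with $W=[D,\tilde D]$.

### B. Identifiability

#### B.1. Proof of Proposition 4

We adapt the differencing proof of the Darmois–Skitovich theorem (Kagan et al., 1973), spending one word on each term to be removed.

Say $m_0\in V_1$, put $z=s_{m_0}$, and let $s$ now collect the other coordinates. Take a competitor with the same clipped law, and differentiate (3) in $z$ for both models. Competitor columns with $\tilde D_{m_0l}=0$ disappear. Rescale all remaining columns, with their sources, to have entry $1$ at $m_0$. For binary $s$ and $0<z<1$, and hence by analyticity for all $z>0$,

$$\sum_kF_k'(z+d_k^\top s)-\sum_l\tilde F_l'(z+\tilde d_l^\top s)=A(z,s_1)\tag{6}$$

for some function $A$.

For a word $m$ and $a\ge0$, define

$$\mathcal T_{m,a}f=f|_{s_m=1}(z)-f|_{s_m=0}(z+a).$$

On a term $g(z+d^\top s)$, this operator replaces $g$ by $g(\cdot+d_m)-g(\cdot+a)$. It therefore removes the term if $d_m=a$.

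Fix $k$. We claim that one cannot choose distinct words $m_l$, one for each competitor column in (6), with $\tilde D_{m_ll}\ne D_{m_lk}$. Suppose one could, and use these words to remove all competitor terms. At least $K$ words of $V_2$ remain. One of them, with $a=0$, removes $A$, and $K-1$ others remove the true terms other than the $k$-th. We obtain

$$\Delta_{a_1}\cdots\Delta_{a_n}F_k'=0$$

on a half-line, with all $a_i\ne0$. Every iterated difference of $F_k'$ tends to zero, and a periodic function that tends to zero vanishes. By induction $\Delta_{a_n}F_k'=0$, contradicting $F_k''>0$. This proves the claim.

If all competitor columns differed from $d_k$ in at least $K$ words, a greedy choice would contradict the claim. So some $\tilde d_{\pi(k)}$ differs from $d_k$ in fewer than $K$ words. Any two true columns differ in all $M-1\ge2K$ words. Hence $\pi$ is a permutation, and every other competitor column differs from $d_k$ in more than $K$ words. If $\tilde d_{\pi(k)}\ne d_k$, a greedy choice starting with $\pi(k)$ again contradicts the claim. ∎

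#### B.2. Proof of Proposition 5

This is the usual third-order argument, carried out at a corner of the cube. Say $m_0\in V_1$, and let $s$ equal $0$ at $m_0$ and $1$ elsewhere. By (3) and (5), the data determine

$$\sum_kF_k^{(j)}(d_k^\top s)\,D_{m_1k}\cdots D_{m_jk}$$

for any distinct words $m_1,\dots,m_j\ne m_0$ that meet both views.

Split $V_1\setminus\{m_0\}$ into sets $S,S'$ of size at least $K$. The third-order tensor on $S\times S'\times V_2$ has three factor matrices of full column rank, so its decomposition into $K$ rank-one terms is unique (Kruskal, 1977). After relabeling, $\tilde d_k$ equals $a_kd_k$, $a_k'd_k$ and $b_kd_k$ on these three sets, with positive multipliers.

The second-order entries on $S\times V_2$ and $S'\times V_2$ give $a_k=a_k'$. The third-order entries with one word in $V_2$, and those with two, give

$$\tilde F_k'''a_k^2b_k=F_k'''=\tilde F_k'''a_kb_k^2,$$

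so $a_k=b_k$. After rescaling, $\tilde D=D$ outside row $m_0$.

Finally, use (4) at $s=\mathbf 1$ and cancel $D_2^\top$. The rows other than $m_0$ show that the two diagonal factors agree. They are positive, so row $m_0$ agrees too. ∎

#### B.3. Proof of Proposition 6

Let $\Lambda=e^{F_k}$ and $J=\sum_{m'}(L_{m'}-1)$. Write $u_s=d_k^\top s$, and let $\tilde u_s$ be its value after the change of $D_{mk}$. No derivative in (5) involves $m$, so it suffices to find a probability law whose Laplace transform satisfies

$$\tilde\Lambda^{(j)}(\tilde u_s)=\Lambda^{(j)}(u_s),\qquad s\in\{0,1\}^M\setminus\{0\},\quad 0\le j\le J.\tag{7}$$

The functions $1$ and $a^je^{-u_sa}$, for $s\ne0$ and $j\le J$, are bounded on $a\ge0$. A non-trivial real combination of them has finitely many real zeros. They are therefore linearly independent in $L^2$ of the law of $\alpha_k$, and their Gram matrix stays uniformly invertible when the $u_s$ move slightly.

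We seek a relative density $1+f$, with $f$ in the span of $1$ and the functions $a^je^{-\tilde u_sa}$. The conditions (7) and $\mathbb Ef(\alpha_k)=0$ form a linear system with this Gram matrix. Its right-hand side tends to zero with the change of $D_{mk}$. So $\|f\|_\infty\to0$, and $1+f$ is a probability density. ∎

#### B.4. Proof of Theorem 3

Theorem 2 bounds the radius from above. For the lower bound, we make B.3 quantitative. Let the density of $\alpha_k$ be at least $c$ on $[a_0,a_0+\ell]$, and let $\theta$ be the smallest gap between subset sums of $d_k$.

By (A2) and Hölder's inequality, there is $\kappa>0$ with $\mathbb P(|\sum_mz_mg_{mk}|\le t)\le Ct^\kappa$ for every non-zero $z\in\{0,\pm1\}^M$. A union bound gives $\theta\ge e^{-CM}$ with high probability.

Increase $D_{mk}$, for a binary word $m$, by $t\le\theta/4$. Put $n=2^M(J+1)$ and $h=\ell/n$. Add to the density a function that is constant on each of the $n$ consecutive intervals of length $h$. If its values are the coefficients of a polynomial $P$, then $\Lambda(u)$ changes by

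$$w(u)P(e^{-hu}),\qquad w(u)=\int_{a_0}^{a_0+h}e^{-ua}\,da.$$

We require this change to agree, to order $J$ at each $\tilde u_s$, with

$$f_s(u)=\Lambda(u-\tilde u_s+u_s)-\Lambda(u),\qquad f_0=0.$$

This gives (7) and preserves the total mass. It is a Hermite interpolation problem for $P$ with real data.

Let $y_s=e^{-h\tilde u_s}$ and $\Pi(y)=\prod_s(y-y_s)^{J+1}$. Let $\Gamma_s$ be the image of the circle $|u-\tilde u_s|=\theta/4$ under $v=e^{-hu}$. Hermite's formula gives

$$P(y)=\sum_s\frac1{2\pi i}\oint_{\Gamma_s}\frac{\Pi(v)-\Pi(y)}{v-y}\,\frac{f_s(u)}{w(u)\Pi(v)}\,dv.$$

On $\Gamma_s$ we have $|f_s|\le Ct/\theta$, $|w|\ge ch$ and $|\Pi|\ge(ch\theta)^n$. The contour has length at most $Ch\theta$, and the first fraction has coefficients at most $C^n$. So the coefficients of $P$ are at most $t(Cn/\theta)^n$.

The density therefore stays non-negative for $t=(c\theta/n)^n$, and then $\log(1/t)\le2^{(1+o(1))M}$. The true columns are separated by a constant and have vanishing entries (see D.1), so this competitor has error at least $ct$. ∎

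### C. Random subset sums

Fix $\beta\in(0,1)$ and a set $R$ of $r\to\infty$ words, with rows $g_m\in\mathbb R^K$ as in (A2). For uniform $\sigma\in\{\pm1\}^R$, put

$$U=r^{-1/2}\sum_{m\in R}\sigma_mg_m,\qquad n=2^{(1-\beta)r}.$$

Let $\gamma$ be the centered Gaussian density with covariance $\mathbb Eg_mg_m^\top\succ0$. Let $\mathcal B_n$ be the space of $L^2$ functions whose Fourier transform is supported in $[-n,n]$.

#### C.1. Pairwise equidistribution

Fine-scale results for a single random subset sum go back to work on number partitioning (Borgs et al., 2001). We need a spectral estimate for pairs.

**Lemma 10.** *Fix $\chi\in C_c^\infty(\mathbb R^K)$ and indices $k,l$, possibly equal. Then $\mathbb E_\sigma\chi(U)\to\int\chi\gamma$ and*

$$\sup\Big|\mathbb E_\sigma\big[f_1(U_k)f_2(U_l)\chi(U)\big]-\int f_1(u_k)f_2(u_l)\chi(u)\gamma(u)\,du\Big|\to0$$

*in probability, where the supremum is over $f_1,f_2\in\mathcal B_n$ of unit norm.*

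*Proof.* The characteristic function of $U$ is $\varphi(\xi)=\prod_m\cos(\xi^\top g_m/\sqrt r)$. By the law of large numbers, it converges pointwise in probability to the characteristic function $\varphi_0$ of $\gamma$. This gives the first assertion.

For the second, expand $\chi$ in the exponentials $e^{i\zeta^\top u}$ and consider the kernel

$$(\varphi-\varphi_0)(\zeta+\xi\mathbf e_k+\xi'\mathbf e_l),\qquad \xi,\xi'\in[-n,n].$$

It suffices to show that its expected operator norm is bounded uniformly in $\zeta$ and tends to zero for each $\zeta$. After a translation, $\zeta_k=\zeta_l=0$ and $\xi,\xi'$ range over arbitrary intervals of length $2n$.

Let $\hat\mu$ be the characteristic function of $g_{mk}$. Choose an even $p$ with $p^{-1/2}\le2^{-3/\beta}$. Then choose $T$ such that $|\hat\mu(t)|\le2^{-p}$ for $|t|>T$. Call $(\xi,\xi')$ *low* if $\|\xi\mathbf e_k+\xi'\mathbf e_l\|_\infty\le T\sqrt r$, and *high* otherwise.

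*Low frequencies.* We have $|\hat\mu(t)|\le1-ct^2$ on $[-2T,2T]$. For $v=\zeta+\xi\mathbf e_k+\xi'\mathbf e_l$ in the low region, it follows that

$$\mathbb E\varphi(v)^2=\Big(\tfrac12+\tfrac12\operatorname{Re}\prod_j\hat\mu(2v_j/\sqrt r)\Big)^r\le e^{-c(v_k^2+v_l^2)}.$$

A bound of the same form holds everywhere for $\varphi_0^2$. If $k\ne l$, bound the operator norm by the Hilbert–Schmidt norm. If $k=l$, the kernel depends only on $\xi+\xi'$, and we use its one-dimensional $L^1$ norm. Dominated convergence then handles the low part of $\varphi-\varphi_0$ and the high part of $\varphi_0$.

*High frequencies.* Let $\mathcal K$ be the high part of $\varphi$. If $k\ne l$, split it into two kernels, so that by symmetry we may assume $|\xi|>T\sqrt r$ on its support.

We use $\|\mathcal K\|^p\le\operatorname{tr}(\mathcal K\mathcal K^*)^{p/2}$. The trace is an integral over cycles $\sqrt r\,(t_1,\dots,t_p)$, with $\xi$ at odd positions and $\xi'$ at even ones. Since the rows $g_m$ are independent, the expected integrand is the $r$-th power of the expectation of a product of $p$ cosines.

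Write the $i$-th cosine as an average of exponentials over a uniform sign $\varsigma_i$. With cyclic indices, the resulting coefficients of $g_{mk}$ and $g_{ml}$ are

$$A=\sum_{i\text{ odd}}(\varsigma_{i-1}+\varsigma_i)t_i,\qquad A'=\sum_{i\text{ even}}(\varsigma_{i-1}+\varsigma_i)t_i.$$

The remaining phase comes from $\zeta$ and is independent of these entries. Define

$$\pi(t)=\begin{cases}\mathbb P_\varsigma(|A|\le T,\ |A'|\le T),&k\ne l,\\ \mathbb P_\varsigma(|A+A'|\le T),&k=l.\end{cases}$$

The expected integrand has modulus at most $(\pi(t)+2^{-p})^r$. We bound $\pi$ in two ways.

First, a signed sum of $p$ numbers of modulus greater than $T$ lies in $[-T,T]$ with probability at most $\binom p{p/2}2^{-p}\le p^{-1/2}$ (Erdős, 1945). Apply this to $A$ if $k\ne l$, and to $A+A'=\sum_i\varsigma_i(t_i+t_{i+1})$ if $k=l$. It gives $\pi(t)\le2^{-3/\beta}$ on the domain of integration.

Second, a subspace of dimension $d$ contains at most $2^d$ sign vectors (Odlyzko, 1988). If $\pi(t)>2^{-j}$, the signs with $|A+A'|\le2T$ therefore span at least $p-j+1$ dimensions. The map sending $\varsigma$ to the linear form $t\mapsto A+A'$ has a one-dimensional kernel. So $t$ lies in $p-j$ linearly independent slabs from a fixed finite family. Inside a box of side at most $n$, such points have volume at most $Cn^j$.

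Split the domain into the sets $2^{-j}<\pi\le2^{1-j}$ for $j<p$, and the set $\pi\le2^{1-p}$. Uniformly in $\zeta$,

$$\mathbb E\|\mathcal K\|^p\le Cr^{p/2}\sum_{3/\beta\le j\le p}n^j2^{(2-j)r}\le Cr^{p/2}2^{-r}.\qquad∎$$

#### C.2. A sampling inequality

**Lemma 11.** *With high probability, there is a probability measure $\nu$ on $\{\sigma:\|U\|_\infty\le1\}$ with the following property. Let $G_1,\dots,G_K$ be holomorphic and bounded by $\omega$ on $|u|<30$, and real on the real axis. Suppose that*

$$\Big|\sum_kG_k(U_k)\Big|\le b\quad\text{whenever }\|U\|_\infty\le7.$$

*Then, for all $k$ and $|t|\le1$,*

$$\big|\mathbb E_\nu[G_k(U_k+t)-G_k(U_k)]\big|\le(C|t|+o(1))\,(b+\omega2^{-n/10}).$$

*The term $o(1)$ does not depend on the functions or on $t$.*

*Proof.* Fix a smooth probability density $w$ supported in $[-1,1]$, and a smooth $\psi$ with $1_{[-6,6]}\le\psi\le1_{[-7,7]}$. We apply Lemma 10 to

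$$\chi_0=\gamma^{-1}\prod_jw(u_j),\qquad\chi_k=\gamma^{-1}\psi(u_k)\prod_{j\ne k}w(u_j).$$

Let $\nu$ have weights proportional to $\chi_0(U)$.

*Localization.* Take an even $J\in[n/2-2,n/2]$. Let $\phi$ be the convolution of $1_{[-4,4]}$ with the probability density proportional to $(\sin u/u)^J$, whose normalizing factor is $O(\sqrt J)$. Then $\phi\in\mathcal B_J$, $0\le\phi\le1$, $\|\phi\|_2\le3$, and

$$1-\phi\le C2^{-J}\ \text{ on }[-2,2],\qquad\phi(u)\le C(|u|-4)^{1-J}\ \text{ for }|u|\ge6.$$

Let $P_k$ be the Taylor polynomial of $G_k$ of degree $J/2$, shifted by a constant so that $\int P_kw=0$. Put $b'=b+\omega2^{-J/2}$. Cauchy's estimates give $|P_k(u)|\le C\omega\max(1,|u|/15)^{J/2}$. They also give a number $a$ such that

$$\Big|a+\sum_kP_k(U_k)\Big|\le Cb'\quad\text{whenever }\|U\|_\infty\le7.\tag{8}$$

Set $f_k=P_k\phi$ and $X=\max_k\|f_k\|_2$. Both $f_k$ and $f_k\phi$ lie in $\mathcal B_n$. Moreover, $\int_{|u|\ge6}f_k^2\le Cb'^2$. On $[-2,2]$, the functions $P_k$, $f_k$ and $f_k\phi$ differ by $O(\omega2^{-J})$.

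*The bound on $X$.* Average (8) against $\chi_0(U)$, replacing $P_k$ by $f_k\phi$. Lemma 10 and $\int P_kw=0$ give $|a|\le Cb'+o(X)$.

Next, average (8) against $(f_k\phi)(U_k)\chi_k(U)$. By Cauchy–Schwarz and Lemma 10, this test function has mean absolute value at most $CX$. The term $P_k$ contributes $\int f_k^2\psi+o(X^2)$. A term $P_l$ with $l\ne k$ contributes

$$\int f_lw\int f_k\phi\psi+O(b'X)+o(X^2)=O(b'X)+o(X^2).$$

Hence $X^2\le Cb'X+Cb'^2+o(X^2)$, and so $X\le Cb'$.

*Conclusion.* Apply Lemma 10 to $f_k(\cdot+t)$, $\phi$ and $\chi_0$. Up to a constant independent of $t$,

$$\mathbb E_\nu G_k(U_k+t)=\int f_k(u)w(u-t)\,du+o(X)+O(\omega2^{-J/2}).$$

The integral is $CX$-Lipschitz in $t$, and $2^{-J/2}=o(2^{-n/10})$. ∎

### D. Stability: proof of Theorem 2

On the solid cube, differencing would identify the columns of $D$. We only know (3) at the vertices, so we must round. A crude rounding shows that the error tends to zero (D.2). Lemma 11 then shows that the cost of rounding is small *relative to the error itself* (D.3). For finitely supported sources, positivity removes the remaining term (D.4).

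#### D.1. Typical loadings

It suffices to prove (2) for $\beta<1/4$, with $\tau=\exp(-2^{(1-2\beta)M})$ as its last term. Fix an integer $B\ge3/\beta$. Split each vocabulary into $B$ nearly equal parts, and let the block $Z_i$ be the union of the two $i$-th parts. On events of probability tending to one, the following hold uniformly.

- **(T1)** $\sum_mg_{mk}\asymp M$ and $\max D_{mk}=o(M^{-1/2})$. Also, $d_k(Z_i\cap V_1)\to\rho/B$ and $d_k(Z_i\cap V_2)\to(1-\rho)/B$.
- **(T2)** For each view $j$ and each set $E$ of at most $K\sqrt M$ words, there is a matrix $\Xi_j$ with bounded entries, supported on the rows $(Z_1\cap V_j)\setminus E$, such that $D^\top\Xi_j=I$.
- **(T3)** Lemma 11 holds for every set $R$ that is the complement of two or three blocks. For these sets, $2^{-n/10}\le\tau$.

Property (T1) follows from the law of large numbers and finite variance. For (T2), choose small disjoint balls around $K$ linearly independent points of the support of $g_m$. Each ball contains a positive fraction of the rows in $Z_1\cap V_j$, even after $E$ is removed. The matrix $D^\top$ maps the indicators of these $K$ groups to the columns of a uniformly invertible matrix. Multiplying by its inverse gives $\Xi_j$.

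Note that (T1) gives $d_k(E)\to0$, and (T2) gives $\|d_k-d_l\|_1\ge c$ for $k\ne l$.

Suppose the theorem fails. Then there is a sequence of such matrices, noises and competitors, with $M\to\infty$, such that

$$\mathrm{err}(\tilde D,D)>C_M\eta+\tau,\qquad C_M\to\infty.\tag{9}$$

In the finite-support case, omit $\tau$ from (9). We pass to subsequences freely, and we scale the competitor columns to unit sum.

By (9), $\eta\to0$. Hence $\tilde F_l(1)\ge\log\tilde Q(\mathbf 1)\ge\log(q/2)$, and Lemma 8(ii) applies to both models. Define

$$Y(s)=\sum_l\tilde F_l(\tilde d_l^\top s)-\sum_kF_k(d_k^\top s).$$

A *rectangular difference* is an expression

$$\square Y=Y(s_1,s_2)-Y(s_1',s_2)-Y(s_1,s_2')+Y(s_1',s_2').$$

It cancels the noise terms of (3), so

$$|\square Y|\le C\eta\quad\text{when all four points are binary.}\tag{10}$$

#### D.2. The error tends to zero

Let $E=\{m:\max_l\tilde D_{ml}>M^{-1/2}\}$, so that $|E|\le K\sqrt M$. Let $\mathcal S$ be the set of points that equal $1$ on $E$ and lie in $[1/4,3/4]$ elsewhere.

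On $\mathcal S$, all arguments $d_k^\top s$ and $\tilde d_l^\top s$ are at least $1/4$. Rounding each view by Lemma 9 changes them by $O(M^{-1/2})$. By (10), $\square Y\to0$ uniformly on $\mathcal S$.

We may assume that each $\tilde F_l$ converges on $(0,1]$, with its derivatives, to an analytic convex function. We may also assume that $\sup_{\mathcal S}|\square\tilde F_l(\tilde d_l^\top s)|$ converges. Call $l$ *active* if this limit is positive. Let $\bar d_l$ be $\tilde d_l$ with its entries on $E$ set to zero. For active $l$, we have $\|\bar d_l\|_1\ge c$, and the limit of $\tilde F_l$ is not affine, hence strictly convex.

Suppose that some $d_k$ stays at $\ell_1$-distance at least $c$ from the lines $\mathbb R\bar d_l$ of all active $l$. By duality, there are vectors $z_l$ with bounded entries, vanishing on $E$, such that $\tilde d_l^\top z_l=0$ and $d_k^\top z_l=1$. For small fixed $h$, apply

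$$\Delta_{h\Xi_1\mathbf e_k}\,\Delta_{h\Xi_2\mathbf e_k}\prod_{l\text{ active}}\Delta_{hz_l}$$

to $Y$, at the point of $\mathcal S$ that equals $t\in[0.4,0.6]$ outside $E$.

The result is a bounded sum of rectangular differences, so it tends to zero. The operator removes all active terms and all true terms other than the $k$-th. The inactive terms contribute $o(1)$. Hence $\Delta_h^jF_k(t)=0$ for a fixed $j$ and all such $h$ and $t$. This makes $F_k$ a polynomial, contradicting Lemma 8.

So each $k$ has an active $l$ with $\bar d_l/\|\bar d_l\|_1-d_k\to0$ in $\ell_1$. The true columns are separated, so this assignment is a bijection. Relabel it as the identity. All columns are then active, and $\tilde d_k(V_j)\ge c$ for both views.

It remains to exclude mass on $E$. Apply (10) to the indicators of $\emptyset$, $S=E\cap V_1$, $V_2$ and $S\cup V_2$. The true terms tend to zero, because $d_k(S)\to0$. Therefore

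$$\sum_k\int_0^{\tilde d_k(S)}\!\!\int_0^{\tilde d_k(V_2)}\tilde F_k''(u+v)\,dv\,du\to0.$$

All integrands are non-negative, and the limits of the $\tilde F_k$ are strictly convex. So $\tilde d_k(S)\to0$, and the same holds in the other view. We conclude that

$$\delta:=\max_k\|\tilde d_k-d_k\|_1\to0.$$

#### D.3. The quantitative bound

Let $\omega$ be the largest supremum of $|\tilde F_k''-F_k''|$ on the neighborhood of $[1/4,1]$ from Lemma 8(ii). We prove that

$$\delta\le C\eta+o(\tau\omega).\tag{11}$$

Since $\omega\le C$, this contradicts (9) and proves (2).

Redefine $E=\{m:\max_k|\tilde D_{mk}-D_{mk}|>\delta M^{-1/2}\}$. Again $|E|\le K\sqrt M$.

**Removing the noise.** Fix $i$ and put $Z=Z_1\cup Z_i$. Choose a block $Z'$ outside $Z$, and let $R$ consist of all remaining words. Define

$$\Phi_k=\Delta_{d_k(Z'\cap V_1)}\Delta_{d_k(Z'\cap V_2)}F_k,$$

and define $\tilde\Phi_k$ in the same way from $\tilde d_k$ and $\tilde F_k$. By (10), the function

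$$\Psi(s)=\sum_k\big[\tilde\Phi_k(\tilde d_k^\top s)-\Phi_k(d_k^\top s)\big]$$

is $O(\eta)$ at binary points that vanish on $Z'$.

We consider points $s(y,\sigma)$ equal to $y$ on $Z$, to $(1+\sigma)/2$ on $R$, and to $0$ on $Z'$. Then

$$d_k^\top s=d_k^\top y+\tfrac12d_k(R)+\theta_kU_k,\qquad\theta_k\asymp M^{-1/2}.$$

For bounded $U$ and large $M$, all arguments of $F_k$ and $\tilde F_k$ lie in $[1/3,2/3]$.

**Rounding.** Call $y\in[0,1]^Z$ *admissible* if it is binary on $E\cap Z$. Lemma 9 gives a binary $y^\circ$ with

$$|d_k^\top(y-y^\circ)|=o(M^{-1/2}),\qquad|(\tilde d_k-d_k)^\top(y-y^\circ)|\le2K\delta M^{-1/2}.\tag{12}$$

Put $G_k=\tilde\Phi_k-\Phi_k$ and write

$$\Psi(s)=\sum_kG_k(d_k^\top s)+\sum_k\big[\tilde\Phi_k(\tilde d_k^\top s)-\tilde\Phi_k(d_k^\top s)\big].$$

The second sum is $O(\delta)$. For $|v|\le\delta$, the function $\tilde\Phi_k(u+v)-\tilde\Phi_k(u)$ has derivative $O(\delta)$ in $u$ and $O(1)$ in $v$. By (12), the second sum therefore changes by $o(\delta)$ when $y^\circ$ is replaced by $y$.

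For the first sum, apply Lemma 11 to the functions

$$u\mapsto G_k\big(d_k^\top y^\circ+\tfrac12d_k(R)+\theta_ku\big).$$

They are bounded by $C(\delta+\omega)$ on $|u|<30$, and they satisfy the hypothesis of the lemma with $b=C(\delta+\eta)$. By (12), replacing $y^\circ$ by $y$ shifts $u$ by $o(1)$. Hence, uniformly over admissible $y$,

$$\big|\mathbb E_\nu\Psi(s(y,\sigma))\big|\le\epsilon,\qquad\epsilon:=C\eta+o(\delta+\tau\omega).\tag{13}$$

**Differencing.** Fix $k$. Since $\tilde D^\top\Xi_1=I+O(\delta)$, there are vectors $z,\tilde z$ with bounded entries, supported on $Z_1\setminus E$, such that

$$D^\top z=\tilde D^\top\tilde z=\mathbf e_k.$$

They do not depend on $i$. Put $\lambda=d_k^\top\tilde z=1+o(1)$.

By (T1) and Lemma 8, $\Phi_k$ converges to an analytic function that is not a polynomial. Choose $u_*$ within $1/(20B)$ of $(1-1/B)/2$ at which the third derivative of the limit is non-zero. Let $y_0$ equal $0$ on $E\cap Z$ and $t$ on the rest of $Z$. We can choose $t\in[0.4,0.6]$ so that $d_k^\top y_0+d_k(R)/2\to u_*$.

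Fix a small $h>0$. Let $\zeta\in\mathbb R^Z$ be binary on $E\cap Z$ and at most $h$ in modulus elsewhere. Put

$$z'=\zeta-(\tilde d_k^\top\zeta)\tilde z.$$

Then $\tilde d_k^\top z'=0$ and $|\tilde d_k^\top\zeta|\le h+o(1)$. Apply $\Delta_{hz}\Delta_{h\tilde z}\Delta_{z'}$ at $y_0$ to the function in (13). For small $h$, all eight points involved are admissible.

The first difference removes the true terms with $l\ne k$. The second removes the competitor terms with $l\ne k$, and the third removes the $k$-th competitor term. What remains is an average of third differences of $\Phi_k$, with steps $h$, $h\lambda$ and $d_k^\top z'$. Near $u_*$, the derivative $\Phi_k'''$ has constant sign and is bounded away from zero. Therefore

$$|(d_k-\lambda\tilde d_k)^\top\zeta|=|d_k^\top z'|\le C\epsilon.$$

Maximizing and minimizing over $\zeta$ bounds the $\ell_1$-norm of $d_k-\lambda\tilde d_k$ on $Z$ by $C\epsilon$. Summing over $i$ gives $\|d_k-\lambda\tilde d_k\|_1\le C\epsilon$. Both columns sum to one, so $|1-\lambda|\le C\epsilon$. Thus $\delta\le C\epsilon$, and absorbing the term $o(\delta)$ gives (11).

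#### D.4. Case of finitely supported sources

Suppose that each source has at most $J$ atoms, and put $h=1/(2J)$. Define

$$H_k(u)=\tilde F_k(u)-F_k(u)-b_ku,\qquad\kappa=\max_{k,\ 1\le j\le2J}|H_k(jh)|,$$

where $b_k$ is chosen so that $H_k(h)=0$. The numbers $b_k$ and $\kappa$ are bounded.

**Finitely many values control $H_k$.** We use the classical squared-polynomial argument for atomic measures (see, e.g., Lindsay, 1989). Let $\lambda_k$ be the law of $e^{-h(\tilde\alpha_k+b_k)}$ minus the law of $e^{-h\alpha_k}$. It is a signed measure on $(0,C]$, and

$$\int y^{u/h}\,d\lambda_k=e^{F_k(u)}\big(e^{H_k(u)}-1\big).\tag{14}$$

In particular, its moments of order at most $2J$ are $O(\kappa)$.

Let $P_k(y)=\prod_i(y-y_i)^2$, where the $y_i$ are the atoms of $e^{-h\alpha_k}$. Let $u$ range over a compact subset of the right half-plane. The Hermite interpolant of $y^{u/h}$ at the double nodes $y_i$ has bounded coefficients. It differs from $y^{u/h}$ by at most $CP_k(y)$ on $(0,C]$. Since $\lambda_k\ge0$ away from the atoms, (14) is $O(\kappa)$.

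It follows that $|H_k|\le C\kappa$ on each neighborhood from Lemma 8(ii). Indeed, for small $\kappa$ we take principal logarithms, and otherwise we use that $H_k$ is bounded. So $\omega\le C\kappa$. By (11), and by (9) without $\tau$, we get $\kappa>0$ and $\delta+\eta=o(\kappa)$.

**Passing to the limit.** Along a subsequence, $H_k/\kappa$ converges on $(0,1]$ to an analytic function $H_k^\infty$. By the definition of $\kappa$, these limits are not all zero.

Apply (10) to the points $0$, $(s_1,0)$, $(0,s_2)$ and $(s_1,s_2)$. Here $s_j$ is a rounding of $\frac12\mathbf 1+\Xi_jw_j$ on $V_j$, with $w_j\in\mathbb R^K$ small. Replacing $\tilde d_k$ by $d_k$ costs $O(\delta)$. Dividing by $\kappa$ and taking limits gives

$$\sum_k\big[H_k^\infty(u_k+v_k)-H_k^\infty(u_k)-H_k^\infty(v_k)\big]=0$$

for all $(u,v)$ in an open subset of $\mathbb R^{2K}$. Differentiating in $u_k$ and $v_k$ shows that each $H_k^\infty$ is affine. Hence $H_k^\infty(u)=c_k(1-u/h)$, with $\sum_kc_k=0$.

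We finally show that every $c_k\le0$. We may assume that $\kappa$ and the $b_k$ converge. If the limit of $\kappa$ is positive, take limits in $\tilde F_k(u)\le0$ and then let $u\downarrow0$.

If $\kappa\to0$, write $P_k(y)=\sum_jp_jy^j$ and $y=e^{-h\alpha_k}$. Since $\lambda_k$ has total mass zero, (14) gives

$$0\le\frac1\kappa\int P_k\,d\lambda_k\longrightarrow c_k\sum_{j\ge1}p_j(1-j)\,\mathbb Ey^j=c_k\big(\mathbb E[P_k(y)-yP_k'(y)]-p_0\big)=-c_kp_0.$$

As $p_0>0$, again $c_k\le0$.

The $c_k$ sum to zero, so they all vanish. This contradicts the fact that the $H_k^\infty$ are not all zero, and completes the proof of Theorem 2. ∎
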